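\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\im}{im}

\title{An Elementary Stability Proof for Learning-Augmented Primal-Dual Frequency Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned frequency controller is useful only if it stabilizes the grid whatever the outcome of training. Yu, Bansal, Jiang, and You gave such a guarantee for linearized swing dynamics under a primal-dual controller with a strictly convex cost and a strictly increasing, Lipschitz change of variables. This paper gives a short, self-contained proof of their theorem: provided an equilibrium exists, every trajectory converges to an equilibrium, at which the frequency is nominal and the dispatch is optimal. The proviso is implicit in the original statement and cannot be dropped. It holds exactly when the optimal dispatch lies in the range of the change of variables. The convergence proof consists of two derivative computations and the Bolzano--Weierstrass theorem. It needs no auxiliary optimization problem, invariance principle, or graph theory. It also covers meshed networks, where the equilibrium is not unique.
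\end{abstract}

\section{Introduction}

Secondary frequency control returns a power system to its nominal frequency after a disturbance, preferably at the least generation cost. Primal-dual designs do so by making the grid and its controller solve an optimization problem together~\cite{zhao,mallada}. Yu, Bansal, Jiang, and You~\cite{yu} insert a trainable monotone map into such a controller in order to improve its transients. Their main result~\cite[Theorem~2]{yu} is that convergence to the optimal steady state, from every initial state, survives this insertion.

Stability proofs for controllers of this kind mostly take one of two routes. The first combines a nonincreasing energy with an invariance principle, such as LaSalle's~\cite{mallada,stegink}. The proof in~\cite{yu} takes this route, with an energy adapted from~\cite{jiang}. It describes the equilibrium through two auxiliary optimization problems, four lemmas, a constraint qualification, and the KKT conditions. It then uses this description to differentiate the energy, and finds the largest invariant set by a Laplacian argument. The most economical version of this route that we know is due to Stegink, De Persis, and van der Schaft~\cite[Theorem~1]{stegink}, for a related system without the trainable map. It still rests on the invariance of limit sets and on an analysis of the solutions that dissipate no energy.

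The second route constructs a strictly decreasing Lyapunov function, for example by adding cross terms to the energy~\cite{weitenberg}. This gives more information but requires estimates on a whole region of the state space. The constructions for primal-dual dynamics in~\cite{cherukuri,chen} assume strong convexity, which the quartic costs used in~\cite{yu} lack. Between the two routes lies Matrosov's method~\cite{matrosov}, in which a second function is examined only where the energy stops decreasing. See~\cite{astolfi} for a version for sets, and~\cite{saoud} for composite decay inequalities applied to primal-dual flows. We are led to ask: \textit{can the theorem of~\cite{yu} be proved without invariant sets and without such estimates?}

It can, because it is enough to find a single equilibrium in the closure of the trajectory, and one quadratic function of Matrosov type finds it. The paper makes three contributions.
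\begin{enumerate}
\item \textbf{Convergence from two identities:} We prove that every trajectory converges to an equilibrium whenever one exists (Theorem~\ref{thm:stab}). The whole argument is Appendix~B. It invokes no lemma, and it does not need to know what the equilibria are.

\item \textbf{Optimality by direct solution:} We solve the equilibrium equations in one paragraph (Theorem~\ref{thm:eq}), in place of the four lemmas of~\cite{yu}. The solution shows that existence requires a range condition, and that uniqueness on the full state space requires a tree network.

\item \textbf{A rate from the same functions:} If, in addition, the cost has positive curvature and the trainable map has slope bounded away from zero at the equilibrium, the convergence is exponential (Corollary~\ref{cor:exp}).
\end{enumerate}

The general devices are not new. The energy is that of~\cite{yu,jiang}, and we differentiate it in shifted coordinates as in~\cite{stegink}. The use of a second function is Matrosov's idea. Recentering the energy at a limit point is standard~\cite{stegink}, in the spirit of Opial~\cite{opial}. What we add is the explicit function~\eqref{eq:W} and the short proof that it makes possible.

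\section{Problem Statement}

\subsection{Power System Model}

We keep the model and notation of~\cite{yu}. The network is a connected graph $(\mathcal V,\mathcal E)$ with $n$ buses, oriented lines, and incidence matrix $C\in\mathbb R^{n\times|\mathcal E|}$. The angle differences $\tilde\theta\in\mathbb R^{|\mathcal E|}$ and frequency deviations $\omega\in\mathbb R^n$ obey
\begin{equation}\label{eq:swing}
\dot{\tilde\theta}=C^T\omega,\qquad
M\dot\omega=u-p-D\omega-CB\tilde\theta .
\end{equation}
Here $u$ is the controlled injection and $p$ is a constant disturbance. The inertia, damping, and line matrices $M$, $D$, $B$ are diagonal and positive definite. We write $|\cdot|$ for the Euclidean norm.

\subsection{Optimal Steady-State Objectives}

The cost $F(u)=\sum_iF_i(u_i)$ is strictly convex and twice continuously differentiable on $\mathbb R^n$, and $\nabla F(0)=0$. The desired steady states are the solutions of
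\begin{equation}\label{eq:opt}
\min_{\tilde\theta,\omega,u}\ F(u)
\quad\text{s.t.}\quad \omega=0,\quad CB\tilde\theta=u-p .
\end{equation}
The feasible injections form the affine space $p+\im C$. Each $F_i$ is strictly convex with a minimum at $0$, so $F(u)\to\infty$ as $|u|\to\infty$. Hence $F$ has a unique minimizer $u^*$ on this space. By convexity, $u^*$ is the only point of the space at which $C^T\nabla F(u)=0$.

\section{Controller and Analysis}

The controller of~\cite{yu} is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u&=f(s), & \dot s&=-\nabla F(u)-\omega-\lambda,\\
\dot{\tilde\phi}&=\Gamma^{\tilde\phi}BC^T\lambda, &
\dot\lambda&=\Gamma^\lambda(u-p-CB\tilde\phi).
\end{aligned}
\end{equation}
Its states are $s,\lambda\in\mathbb R^n$ and $\tilde\phi\in\mathbb R^{|\mathcal E|}$. The gains $\Gamma^\lambda,\Gamma^{\tilde\phi}$ are diagonal and positive definite, and $f(s)=(f_i(s_i))_{i\in\mathcal V}$ is the trainable change of variables. Let $x=(\tilde\theta,\omega,s,\lambda,\tilde\phi)$, and let $E$ be the set of equilibria of the closed loop \eqref{eq:swing}, \eqref{eq:ctrl}.

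\subsection{Energy Interpretation}

The pair $(\tilde\phi,\lambda)$ behaves like an undamped copy of the network $(\tilde\theta,\omega)$. Relative to any equilibrium, the power that the two networks receive is drawn from an energy stored in $s$. The total energy $V$ therefore never increases, and it strictly decreases unless $\omega$ and $s$ take their equilibrium values. When they do, any remaining imbalance drives $\omega$, $\lambda$, or $s$. A second function $W$, which pairs each of these variables with the imbalance driving it, detects this motion.

\subsection{Stability Analysis}

The hypothesis on $f$ is the same as in~\cite{yu}.

\begin{ass}[Change of variables]\label{ass:f}
Every $f_i:\mathbb R\to\mathbb R$ is Lipschitz and strictly increasing, with $f_i(0)=0$.
\end{ass}

We first list the equilibria and then state the main theorem. The two proofs, given in the Appendix, are independent of each other.

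\begin{thm}[Closed-loop equilibrium]\label{thm:eq}
Under Assumption~\ref{ass:f}, $x\in E$ if and only if
\begin{equation}\label{eq:E}
\begin{gathered}
\omega=0,\qquad f(s)=u^*,\qquad \lambda=-\nabla F(u^*),\\
CB\tilde\theta=CB\tilde\phi=u^*-p .
\end{gathered}
\end{equation}
In particular, $(\tilde\theta,\omega,f(s))$ solves~\eqref{eq:opt} at every equilibrium, and $E\ne\emptyset$ if and only if $u^*\in f(\mathbb R^n)$.
\end{thm}

\begin{thm}[Asymptotic stability]\label{thm:stab}
Let Assumption~\ref{ass:f} hold and let $E\neq\emptyset$. For every $x(0)\in\mathbb R^{3|\mathcal V|+2|\mathcal E|}$, the solution of \eqref{eq:swing}, \eqref{eq:ctrl} exists for all $t\ge0$ and converges to a point of $E$. Moreover, every point of $E$ is Lyapunov stable.
\end{thm}

Together the theorems give $\omega(t)\to0$ and $u(t)\to u^*$ whenever $u^*\in f(\mathbb R^n)$. They also determine the limit.

\begin{cor}[Uniqueness]\label{cor:unique}
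In Theorem~\ref{thm:stab}, the limit is the only equilibrium satisfying
\begin{equation}\label{eq:slice}
\tilde\theta-\tilde\theta(0)\in\im C^T,\quad
\tilde\phi-\tilde\phi(0)\in\im(\Gamma^{\tilde\phi}BC^T).
\end{equation}
If the network is a tree, it is the only point of $E$.
\end{cor}

\begin{rem}[The original statement]
Theorem~2 of~\cite{yu} speaks of ``the equilibrium in $E$'', which presupposes existence and uniqueness. Neither follows from Assumption~\ref{ass:f} alone.

For existence, the proofs in~\cite{yu} treat $f$ as a bijection, in which case $E\ne\emptyset$ by Theorem~\ref{thm:eq}. Some such condition is needed. If $f_i=\tanh$ and $p_i=2$ for all $i$, then $\sum_iu_i=\sum_ip_i$ is impossible and $E$ is empty.

For uniqueness, the argument in~\cite{yu} takes $\tilde\theta,\tilde\phi\in\im C^T$. On the full state space, a cycle in the network gives $\ker CB\ne\{0\}$, and adding a vector of this kernel to $\tilde\theta$ produces another equilibrium. This effect is familiar from~\cite{zhao}.

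Theorem~\ref{thm:stab} thus covers every case in which convergence to an equilibrium is possible. When $E$ is a single point, it gives the original statement literally.
\end{rem}

\begin{rem}[Primal-dual optimality]
In~\cite[Theorem~1]{yu}, equilibria are described as primal-dual optimal points, that is, saddle points of
\begin{multline*}
F(u)+\tfrac12\omega^TD\omega+\nu^T(u-p-D\omega-CB\tilde\theta)\\
+\lambda^T(u-p-CB\tilde\phi),\qquad u=f(s).
\end{multline*}
We do not use this description, but it is easy to recover. The function is affine in $(\nu,\lambda)$ and convex in $(\tilde\theta,\omega,u,\tilde\phi)$, with $u$ ranging over the open box $f(\mathbb R^n)$. Its saddle points are therefore its stationary points in these variables. Stationarity in $\omega$ says $\nu=\omega$, and the other five conditions are then the five equilibrium equations.
\end{rem}

\section{Transient Decay}

The functions $V$ and $W$ also give a rate when the equilibrium is nondegenerate, by the usual cross-term argument~\cite{weitenberg}. This by-product plays no part in the proof of Theorem~\ref{thm:stab}.

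\begin{cor}[Exponential convergence]\label{cor:exp}
Let Assumption~\ref{ass:f} hold and let $f(s^*)=u^*$. Suppose there is $\mu>0$ such that, for every $i$, we have $F_i''(u_i^*)>0$ and $|f_i(\xi)-u_i^*|\ge\mu|\xi-s_i^*|$ for $\xi$ near $s_i^*$. Then there is $\beta>0$ such that every solution satisfies $|x(t)-x(\infty)|=O(e^{-\beta t})$. The implied constant may depend on the solution.
\end{cor}

The condition on $f$ holds for all strictly increasing piecewise linear maps with finitely many pieces, such as the ReLU networks of~\cite{yu}. The rate in~\cite[Theorem~3]{yu} is a different statement, conditional on the convergence of a training loss, and we do not treat it here.

\section{Conclusion}

Whenever the closed loop of~\cite{yu} has an equilibrium, its global convergence follows from an energy identity and one further derivative. Optimality of the limit can be read directly from the equilibrium equations. The primal-dual formulation explains how the controller was designed, but it is not needed to verify that the controller works.

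\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{thm:eq}}

At an equilibrium, $C^T\omega=0$, and subtracting the equations for $\omega$ and $\lambda$ gives $D\omega=CB(\tilde\phi-\tilde\theta)$. Hence $\omega^TD\omega=0$, so $\omega=0$. With $\omega=0$ and $u=f(s)$, the equilibrium equations are exactly
\[
CB\tilde\theta=CB\tilde\phi=u-p,\quad
\lambda=-\nabla F(u),\quad C^T\nabla F(u)=0 .
\]
The first condition puts $u$ in $p+\im C$, where the last is equivalent to $u=u^*$. This is~\eqref{eq:E}. Since $u^*-p\in\im C=\im CB$, the equations~\eqref{eq:E} have a solution precisely when $u^*\in f(\mathbb R^n)$. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{thm:stab}}

Take any $x^*\in E$ and translate it to the origin, keeping the names of the variables. Put $a=CB\tilde\theta$, $b=CB\tilde\phi$, and
\begin{align*}
g(s)&=f(s^*+s)-f(s^*),\\
h(s)&=\nabla F(f(s^*+s))-\nabla F(f(s^*)).
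\end{align*}
After the equilibrium equations are subtracted, the closed loop reads
\begin{equation}\label{eq:shift}
\begin{aligned}
\dot{\tilde\theta}&=C^T\omega, & M\dot\omega&=g(s)-D\omega-a,\\
\dot{\tilde\phi}&=\Gamma^{\tilde\phi}BC^T\lambda, & \dot\lambda&=\Gamma^\lambda(g(s)-b),\\
&& \dot s&=-h(s)-\omega-\lambda .
\end{aligned}
\end{equation}
Each $g_i$ is strictly increasing and $g(0)=h(0)=0$. By strict convexity of $F$, we have $g(s)^Th(s)>0$ for $s\ne0$. Below, the derivatives $\dot V$ and $\dot W$ along~\eqref{eq:shift} are regarded as continuous functions of the state.

\smallskip
\noindent\textit{Step 1 (Energy).} Let $V=V_1+V_2+V_3$, where
\begin{align*}
V_1&=\tfrac12\tilde\theta^TB\tilde\theta+\tfrac12\omega^TM\omega,\\
V_2&=\tfrac12\tilde\phi^T(\Gamma^{\tilde\phi})^{-1}\tilde\phi
     +\tfrac12\lambda^T(\Gamma^\lambda)^{-1}\lambda,\\
V_3&=\textstyle\sum_i\int_0^{s_i}g_i(\xi)\,d\xi .
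\end{align*}
By~\eqref{eq:shift}, $\dot V_1=\omega^Tg-\omega^TD\omega$, $\dot V_2=\lambda^Tg$, and $\dot V_3=-g^T(h+\omega+\lambda)$. Thus
\begin{equation}\label{eq:Vdot}
\dot V=-\omega^TD\omega-g(s)^Th(s)\le0,
\end{equation}
with equality only where $\omega=s=0$. Each integral in $V_3$ is positive for $s_i\neq0$ and grows at least linearly as $|s_i|\to\infty$. So $V$ is positive definite and radially unbounded. It follows that $x^*$ is Lyapunov stable and that every solution is bounded, hence defined for all $t\ge0$.

\smallskip
\noindent\textit{Step 2 (Auxiliary function).} We have $\dot b=K\lambda$ with $K=CB\Gamma^{\tilde\phi}BC^T$. Let
\begin{equation}\label{eq:W}
W=\omega^Ta+\lambda^Tb+s^T(I+K)\lambda .
\end{equation}
At any point where $\omega=s=0$, \eqref{eq:shift} gives $\dot\omega=-M^{-1}a$, $\dot\lambda=-\Gamma^\lambda b$, and $\dot s=-\lambda$. At such a point,
\begin{equation}\label{eq:Wdot}
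\begin{aligned}
\dot W&=\dot\omega^Ta+\dot\lambda^Tb+\lambda^TK\lambda+\dot s^T(I+K)\lambda\\
&=-a^TM^{-1}a-b^T\Gamma^\lambda b-|\lambda|^2 .
\end{aligned}
\end{equation}
Consequently, \emph{a point at which $\dot V\ge0$ and $\dot W\ge0$ is an equilibrium}: \eqref{eq:Vdot} forces $\omega=s=0$, then \eqref{eq:Wdot} forces $a=b=\lambda=0$, and every right-hand side in~\eqref{eq:shift} vanishes.

\smallskip
\noindent\textit{Step 3 (Convergence).} Fix a solution $x(t)$. For each integer $k\ge1$, the function $kV+W$ is bounded along it, so its derivative cannot stay below $-1/k$. Choose $t_k\geq0$ with
\[
k\dot V(x(t_k))+\dot W(x(t_k))\ge-1/k .
\]
A subsequence of the bounded sequence $x(t_k)$ converges to some point $y$. Dividing the inequality by $k$ and passing to the limit gives $\dot V(y)\ge0$. Dropping the nonpositive term $k\dot V$ instead gives $\dot W(y)\ge0$. By Step~2, $y$ is an equilibrium.

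Now apply Step~1 with $y$ in place of $x^*$, and call the resulting energy $V_y$. The function $V_y(x(t))$ is nonnegative and nonincreasing, and it takes arbitrarily small values at the times $t_k$. So it tends to $0$. Since $V_y$ is continuous, radially unbounded, and zero only at $y$, we conclude that $x(t)\to y$. \hfill$\blacksquare$

\subsection*{C. Proof of Corollary~\ref{cor:unique}}

Integrating the equations for $\tilde\theta$ and $\tilde\phi$ shows that~\eqref{eq:slice} holds at all times, and so also in the limit. For a positive definite $P$, multiplying $CPC^Tv=0$ by $v^T$ gives $C^Tv=0$. Taking $P=B$ and $P=B\Gamma^{\tilde\phi}B$, we see that $CB$ is injective on both subspaces in~\eqref{eq:slice}. By~\eqref{eq:E}, all equilibria share the values of $\omega$, $s$, $\lambda$, $CB\tilde\theta$, and $CB\tilde\phi$. Hence at most one satisfies~\eqref{eq:slice}. For a tree, $C^T$ is onto and~\eqref{eq:slice} is no restriction. \hfill$\blacksquare$

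\subsection*{D. Proof of Corollary~\ref{cor:exp}}

By Theorems~\ref{thm:eq} and~\ref{thm:stab}, the solution converges. Use the notation of Appendix~B with $x^*=x(\infty)$, and let $r=|(\omega,s)|$. By the hypotheses, on a small ball about the origin $g$ and $h$ are $O(|s|)$, $V$ lies between positive multiples of $|x|^2$, and $\dot V\le-c_1r^2$. Here and below the $c_j$ are positive constants. The solution eventually stays in this ball.

By Appendix~C, the translated $\tilde\theta(t)$ and $\tilde\phi(t)$ lie in fixed subspaces on which $CB$ is injective. Along the solution, therefore,
\[
a^TM^{-1}a+b^T\Gamma^\lambda b+|\lambda|^2+r^2\ge2c_2|x|^2 .
\]
Every term of $\dot W$ that is absent from~\eqref{eq:Wdot} has a factor $\omega$, $s$, $g$, or $h$, and is $O(r|x|)$ on the ball. Young's inequality then gives $\dot W\le-c_2|x|^2+c_3r^2$. Since $W$ is quadratic, for a large fixed $k$ the function $kV+W$ lies between positive multiples of $|x|^2$ and has derivative at most $-c_2|x|^2$. It thus decays exponentially, and so does $|x|$. The rate does not depend on the solution, because $g$ and $h$ are the same for all equilibria. \hfill$\blacksquare$

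\end{document}
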